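# Minimax theory for the first projective direction with bounded data and no lower bound on the design density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first projective direction $\vartheta$ gives the best single index predictor of a response, whether or not a single index model holds. We determine how accurately it can be estimated when nothing is trimmed. The data are bounded, the dimension is fixed, and $\vartheta$ is identified with a quadratic margin. The design density and the regression function have Hölder smoothness $\beta$, and no density is bounded from below. If the Hölder radius is large enough and the margin constant small enough, the minimax rate is $n^{-1/2}$ if and only if $\beta\ge3$. Up to logarithmic factors, it is $n^{-\beta/(2\beta+2)}$ for $\beta\le2$ and $n^{-(\beta-1)/(\beta+1)}$ for $2\le\beta<3$. These two rates persist when the regression function is known, infinitely differentiable and observed without noise. For $\beta\ge3$, the boundary case included, we construct an estimator that is uniformly asymptotically normal, together with a consistent estimator of its covariance matrix.

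*Key words and phrases.* Projection pursuit, index models, misspecification, trimming, minimax rates, polynomial approximation.

## 1. Introduction

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)\in\mathbb R\times\mathbb R^d$, where $d\ge2$, and write $\mu(X)=E(Y|X)$. The single index model (SIM) asserts that $\mu$ depends on one linear combination of the covariates. Fitting it is also the first step of projection pursuit regression [Friedman and Stuetzle (1981)], where the model is not expected to be true. To describe what is then being estimated, let $f_b$ be the density of $b^TX$ and put
$$g_b(s)=E(Y|b^TX=s),\qquad \Psi_b=g_bf_b,\qquad Q(b)=\int\frac{\Psi_b^2}{f_b}\,ds,\tag{1.1}$$
with $g_b=0$ and $0/0=0$ where $f_b$ vanishes. The loss $\ell_b=(Y-g_b(b^TX))^2$ has mean $EY^2-Q(b)$. The *first projective direction* is the unit vector $\vartheta$, defined up to sign, that maximizes $Q$.

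Under the SIM, the theory of semiparametric least squares (SLS) is due to Ichimura (1993) and Härdle, Hall and Ichimura (1993); see Xu et al. (2026) for recent work within the model. Hall (1989) and Ichimura and Lee (2010) obtain root-$n$ results without the model, but confine the criterion to a fixed region that excludes low densities. Such trimming leaves the target unchanged when the SIM holds, and in general changes it otherwise. Akritas (2016) raised the problem of estimating $\vartheta$ itself. He assumed that $f_b$ and $\Psi_b$ have three bounded derivatives, and proposed trimming regions $\mathcal A_n$ that expand with $n$.

REMARK 1.1. The hypotheses of Akritas (2016) cannot hold simultaneously. In his notation, condition (2.8) forces $\delta_n^2\gg n^{-1/5}$, where $\delta_n$ is the smallest projected density on $[-c_n,c_n]$. The bound on the derivative of that density then gives $P(X\notin\mathcal A_n)\ge c\delta_n^2$. His Assumption A4 requires this probability to be $o(n^{-1/2})$. No result of that paper is used below.

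We ask whether low density regions obstruct every estimator, or only the existing proofs. Suppose that $Y$ and $X$ are bounded, that $f_b(s)$ and $\Psi_b(s)$ are $\beta$-Hölder in $(s,b)$, and that $Q$ decreases at least quadratically away from $\vartheta$. The smoothness condition holds if $\mu$ and the density of $X$ are $\beta$-Hölder on $\mathbb R^d$. For a large enough Hölder radius and a small enough margin constant, we obtain the following rates.

| Smoothness | Minimax rate for $\vartheta$ |
|---|---|
| $0<\beta\le2$ | $n^{-\beta/(2\beta+2)}$, up to logarithms |
| $2\le\beta<3$ | $n^{-(\beta-1)/(\beta+1)}$, up to logarithms |
| $\beta\ge3$ | $n^{-1/2}$, with uniform asymptotic normality |

The exponents do not depend on $d$. The number three has a simple explanation. A region where the density is of order $h^\beta$ can consist of slabs of width $h$ with unrelated masses. If $nh^{\beta+1}\approx1$, each slab contains about one observation, and the contribution of the region to $Q$ is uncertain by about $h^\beta$. That contribution changes when $b$ turns through an angle $h$. The slope of $Q$ is therefore uncertain by about $h^{\beta-1}$, which equals $n^{-1/2}$ at $\beta=3$.

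The closest work in method is that of Han et al. (2020), who estimate the entropy of a density that is not bounded below, for smoothness at most two. Like them, we use moment matching and unbiased estimation of approximating polynomials, ideas from Lepski, Nemirovski and Spokoiny (1999), Jiao et al. (2015) and Wu and Yang (2016). Correcting a pilot fit by $U$-statistics follows Robins et al. (2008). Our threshold lies above smoothness two, where a density can be far smaller than its local average even at levels well above the kernel bias. Lemma C.2 bounds the total effect of such points. Its proof uses the local structure of nonnegative smooth functions, in the spirit of Glaeser (1963) and Fefferman and Phong (1978).

We do not determine the logarithmic factors for $\beta<3$, and we do not treat unbounded data. Section 2 defines the estimators and Section 3 states the main results, which are proved in Sections 4 and 5. Appendix A lists the assumptions, Appendix B proves Proposition 2.1, and Appendix C contains three lemmas.

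## 2. The proposed estimators

### 2.1. The population criterion

Let $\mathcal P_\beta=\mathcal P_\beta(L,\kappa)$ be the class of laws satisfying Assumptions A1–A3 of Appendix A: bounded data, Hölder radius $L$, and margin constant $\kappa$. Errors are measured by
$$\operatorname{dist}(a,b)=\min_\pm\big\|a/\|a\|\pm b/\|b\|\big\|.$$
Since $\mathcal P_\beta(L,\kappa)\subset\mathcal P_3(CL,\kappa)$ for $\beta>3$, estimators are needed only for $\beta\le3$.

Write $F(s,b)=(f_b(s),\Psi_b(s))$. Dots denote derivatives in $b$, and primes on these functions denote derivatives in $s$. Integrals in $s$ are over $[-2,2]$. The positive constants $c,C$ depend only on $d,\beta,L,\kappa$ and the kernel. All order symbols are uniform over $\mathcal P_\beta$, and $n$ is taken large. For $0<h\le1/8$ define
$$A_h(s,b)=\frac{P(|b^TX-s|\le2h)}{4h}+h^\beta,\qquad \rho_h(s,b)=\frac{A_h(s,b)}{f_b(s)+h^\beta}.\tag{2.1}$$

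The function $g_b$ can be discontinuous under our assumptions. Nevertheless $Q$ is almost as smooth as $F$.

PROPOSITION 2.1. *Let Assumptions A1 and A2 hold with $2<\beta\le3$. In a fixed neighborhood of the unit sphere, $Q$ has two bounded continuous derivatives, and*
$$\nabla Q(b)=\int(2g_b\dot\Psi_b-g_b^2\dot f_b)\,ds.\tag{2.2}$$
*For $a,b$ in that neighborhood with $\|a-b\|\le\delta\le1/8$,*
$$\|\nabla^2Q(a)-\nabla^2Q(b)\|\le C\delta^{\beta-2}\log^2(1/\delta).\tag{2.3}$$

### 2.2. Least squares and a Newton step

Split the sample into parts $I_1,I_2$ of size $m$ and a remainder $I_3$. Put
$$h=(\log m/m)^{1/(\beta+1)},\qquad \tau=h^\beta=\log m/(mh).$$
Let $K$ be an even $C^1$ function supported on $[-1,1]$, with $\int K=1$ and $\int u^2K(u)\,du=0$. Write $K_h=h^{-1}K(\cdot/h)$. From $I_1$ compute
$$\widehat F=(\widehat f_b,\widehat\Psi_b)(s)=\frac1m\sum_{i\in I_1}(1,Y_i)K_h(b^TX_i-s),$$
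and the empirical version $\widehat A_h$ of $A_h$. Let $\widehat g_b$ be $\widehat\Psi_b/\widehat f_b$ clipped to $[-1,1]$, and zero where $\widehat f_b\le0$. Set
$$\widehat\ell_b(y,x)=(y-\widehat g_b(b^Tx))^2,\qquad S_n(b)=\frac1m\sum_{i\in I_2}\widehat\ell_b(Y_i,X_i).$$
The first estimator, $\widetilde\vartheta$, minimizes $S_n$ over a fixed $1/m$-net of the unit sphere with $O(m^{d-1})$ points.

For $\beta>2$ we refine it. Write $a=\widetilde\vartheta$. Let $B=(e_1,\dots,e_{d-1})$ be an orthonormal basis of $a^\perp$, fixed in advance for each net point. Define
$$\overline G_j=\frac{S_n(a-he_j)-S_n(a+he_j)}{2h},$$
$$\widehat H_{jl}=\frac{S_n(a+he_j+he_l)-S_n(a+he_j)-S_n(a+he_l)+S_n(a)}{h^2}.$$
The second estimator, $\overline\vartheta$, is the unit vector along
$$a+B\widehat H^{-1}\overline G.\tag{2.4}$$
If $\widehat H$ is singular, its inverse is replaced by zero.

### 2.3. Removing the bias at $\beta=3$

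At $\beta=3$, the error of $\overline G$ is controlled only at the level $n^{-1/2}$ times logarithms. We improve it by replacing the reciprocal density in (2.2) with a polynomial. Take
$$\lambda=(\log n)^{1/10},\qquad m=\lfloor n/\lambda\rfloor,\qquad k=\lceil\lambda^7\rceil,\qquad \eta=n^{-1/4}(\log n)^{-2}.$$
With $T_k$ the Chebyshev polynomial of degree $k$, define
$$r(y)=(1-y)^2\,\frac{1-T_k(1-2y/\lambda)}{2k^2y/\lambda},\qquad \pi(y)=\frac{1-r(y)}y.$$
At $y=\lambda\sin^2\theta$, the fraction in $r$ equals $\sin^2(k\theta)/(k\sin\theta)^2$. Hence $r(0)=1$, $\pi$ is a polynomial of degree $k$, and
$$0\le r(y)\le(1-y)^2\min\{1,\lambda/(k^2y)\},\qquad 0\le y\le\lambda.\tag{2.5}$$
Set
$$\Phi(y_1,y_2,y_3,y_4)=2y_2\pi(y_1)y_4-y_2^2\pi(y_1)^2y_3,\qquad V(s)=\max\{\widehat f_a(s),\widehat A_h(s,a)/2\}.$$
Fix $j$. For $i\in I_3$ put $Z_i=e_j^TX_i$, $u_i=(a^TX_i-s)/\eta$, and
$$\zeta_i(s)=\frac1{\eta V(s)}\big(K(u_i),\,Y_iK(u_i),\,Z_iK'(u_i),\,Y_iZ_iK'(u_i)\big).$$
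Let $U(s)$ be the $U$-statistic for $\Phi(E\zeta_i(s))$. That is, replace each monomial $y_{l_1}\cdots y_{l_q}$ of $\Phi$ by the average of $\zeta_{i_1,l_1}\cdots\zeta_{i_q,l_q}$ over distinct indices in $I_3$. Put
$$\widehat G_j=\eta^{-1}\int V(s)U(s)\,ds.$$
The final estimator, $\widehat\vartheta$, is obtained from (2.4) with $\widehat G$ in place of $\overline G$. It uses neither $L$ nor $\kappa$.

For standard errors, let $\widehat\psi$ have coordinates $(\widehat\ell_a-\widehat\ell_{a+he_j})/h$. Let $\widehat\Omega$ be the average of $\widehat\psi\widehat\psi^T$ over $I_3$, and put $\widehat\Sigma=B\widehat H^{-1}\widehat\Omega\widehat H^{-1}B^T$.

## 3. The main results

THEOREM 3.1. *Let $0<\beta<3$ and*
$$\nu_\beta=\frac{\max\{\beta/2,\ \beta-1\}}{\beta+1}.$$

(a) *Take $m=\lfloor n/2\rfloor$. Let $\vartheta_n=\widetilde\vartheta$ if $\beta\le2$ and $\vartheta_n=\overline\vartheta$ if $\beta>2$. For all large $n$,*
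$$\sup_{P\in\mathcal P_\beta}E\operatorname{dist}(\vartheta_n,\vartheta)\le n^{-\nu_\beta}(\log n)^C.$$

(b) *There are $L_0,\kappa_0>0$, depending only on $(d,\beta)$, and a fixed $C^\infty$ function $\mu_0$ such that, for $L\ge L_0$ and $\kappa\le\kappa_0$,*
$$\liminf_{n\to\infty}\ \inf_{\vartheta_n}\ \sup_P\ P\{\operatorname{dist}(\vartheta_n,\vartheta)\ge n^{-\nu_\beta}(\log n)^{-C}\}\ge\frac12.$$
*The infimum is over all estimators. The supremum is over those $P\in\mathcal P_\beta$ for which $Y=\mu_0(X)$ and the density of $X$ has $\beta$-Hölder norm at most $L$ on $\mathbb R^d$.*

The laws used in part (b) follow a linear model outside a set of probability $O(n^{-\beta/(\beta+1)})$. The whole difficulty thus lies in a region that fixed trimming would discard.

To state the second theorem, define
$$\psi_b=-\nabla_b\ell_b=2(Y-g_b(b^TX))\nabla_b\{g_b(b^TX)\},\qquad H=-\nabla^2Q(\vartheta).$$
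The score $\psi_b$ exists wherever $f_b(b^TX)>0$, hence almost surely. Since $Q$ is homogeneous of degree zero, $H\vartheta=0$. Assumption A3 gives $H\succeq2\kappa I$ on $\vartheta^\perp$. Let $H^+$ be the Moore–Penrose inverse of $H$, and put $\Sigma=H^+E(\psi_\vartheta\psi_\vartheta^T)H^+$.

THEOREM 3.2. *Choose the sign of $\widehat\vartheta$ so that $\widehat\vartheta^T\vartheta\ge0$. Uniformly over $\mathcal P_3(L,\kappa)$,*
$$\sqrt n(\widehat\vartheta-\vartheta)=H^+\frac1{\sqrt n}\sum_{i=1}^n\psi_\vartheta(Y_i,X_i)+o_P(1).\tag{3.1}$$
*Also uniformly, $\widehat\Sigma=\Sigma+o_P(1)$, $E\operatorname{dist}(\widehat\vartheta,\vartheta)=O(n^{-1/2})$, and the bounded Lipschitz distance between the law of $\sqrt n(\widehat\vartheta-\vartheta)$ and $N(0,\Sigma)$ tends to zero.*

Expansion (3.1) is the sandwich expansion for least squares with all the functions $g_b$ known. Unlike Theorem 3.2 of Akritas (2016), it has no further terms when the SIM fails. This agrees with the principle of Newey (1994) for profiled nuisance functions.

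COROLLARY 3.1. (a) *For each $\beta>0$, if $L$ is large enough and $\kappa$ is small enough, then $\inf_{\vartheta_n}\sup_{\mathcal P_\beta}E\operatorname{dist}(\vartheta_n,\vartheta)\asymp n^{-1/2}$ if and only if $\beta\ge3$.*

(b) *Let $P\in\mathcal P_3$. Suppose that $X$ has a density $f$, that $f$ and $\mu f$ are $3$-Hölder on $\mathbb R^d$, and that $\operatorname{Var}(Y|X)$ is bounded away from zero. Then $\widehat\vartheta$ is efficient at $P$ in the nonparametric model $\bigcup_{L,\kappa}\mathcal P_3(L,\kappa)$.*

## 4. Proof of Theorem 3.1

### 4.1. The upper bound

Until its last sentence, this subsection applies to any $\beta\le3$ and any large $m$. Let $\mathcal D$ consist of the net points and their shifts used in Section 2.2. It is deterministic and has $O(m^{d-1})$ elements.

The summands of $\widehat F$ and $\widehat A_h$ are bounded by $C/h$ and have variance at most $CA_h/h$. The bias of $\widehat F$ is $O(\tau)$, and $A_h\ge\tau$. By Bernstein's inequality, with probability at least $1-1/m$,
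$$\|\widehat F-F\|+|\widehat A_h-A_h|\le C\sqrt{A_h\tau}\qquad\text{for all }s\text{ and all }b\in\mathcal D.\tag{4.1}$$
Here we take a union bound over $\mathcal D$ and a polynomially fine grid in $s$. Between grid points we use the Lipschitz property of $K$ and, for $\widehat A_h$, inner and outer grid intervals.

Considering separately $|\widehat f_b-f_b|\ge f_b/2$ and its complement gives $f_b|\widehat g_b-g_b|\le C\|\widehat F-F\|$. So, on the event (4.1),
$$f_b(\widehat g_b-g_b)^2\le C\min\{f_b,\ A_h\tau/f_b\}\le C\tau\rho_h.$$
Lemma C.2 yields
$$\int f_b(\widehat g_b-g_b)^2\,ds\le C\tau,\qquad b\in\mathcal D.\tag{4.2}$$

Given $I_1$, the bounded variable $\widehat\ell_b-\ell_b$ therefore has mean and second moment $O(\tau)$. By Lemma C.1, $E(\ell_b-\ell_{b'})^2\le C\|b-b'\|^{2\alpha}$, where $\alpha=\min(\beta/2,1)$. Apply Bernstein's inequality on $I_2$ to both differences, and recall that $\log m/m=h\tau$. On an event $\mathcal E$ of probability at least $1-2/m$, we have (4.1) and
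$$|S_n(b)-S_n(b')+Q(b)-Q(b')|\le C\big(\tau+\|b-b'\|^\alpha\sqrt{h\tau}\big),\qquad b,b'\in\mathcal D.\tag{4.3}$$

Work on $\mathcal E$, and choose the sign of $\vartheta$ so that $\vartheta^T\widetilde\vartheta\ge0$. The function $\Psi^2/f$ is Lipschitz on the cone $|\Psi|\le f$. Hence the net point $b'$ nearest to $\vartheta$ satisfies
$$Q(\vartheta)-Q(b')\le Cm^{-\min(\beta,1)}\le C\tau.$$
Put $\delta=\|\widetilde\vartheta-\vartheta\|$. Assumption A3 and (4.3) give $\kappa\delta^2\le C(\tau+\delta^\alpha\sqrt{h\tau})$. Since $\beta(1-\alpha)\le1$, it follows that
$$\|\widetilde\vartheta-\vartheta\|\le Ch^{\beta/2}.\tag{4.4}$$

Now let $2<\beta\le3$ and $q(t)=Q(a+Bt)$. For the shifts in Section 2.2, the right side of (4.3) is $O(\tau)$, because $h^3\le\tau$. Proposition 2.1 gives
$$\overline G=\nabla q(0)+O(h^{\beta-1}\log^2m),\qquad \widehat H=-\nabla^2q(0)+O(h^{\beta-2}\log^2m).\tag{4.5}$$
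Let $a+Bt^*$ be proportional to $\vartheta$. Then $\nabla q(t^*)=0$, $\|t^*\|\le Ch^{\beta/2}$ and $-\nabla^2q(t^*)\succeq\kappa I$. By (2.3) and (4.5), $\|\widehat H^{-1}\|\le C$ and
$$\nabla q(0)=\widehat Ht^*+O(\|t^*\|h^{\beta-2}\log^2m).$$
Thus, for every vector $G$,
$$\widehat H^{-1}G-t^*=\widehat H^{-1}\{G-\nabla q(0)\}+O(h^{3\beta/2-2}\log^2m).\tag{4.6}$$
With $G=\overline G$, the right side is $O(h^{\beta-1}\log^2m)$. Taking $m=\lfloor n/2\rfloor$, this bound, (4.4) and $P(\mathcal E^c)\le2/m$ prove part (a).

### 4.2. A family of designs

Write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$, and let $e$ be the first coordinate vector of $\mathbb R^{d-1}$. Fix the following $C^\infty$ functions.

- $f_0$ is a spherically symmetric density supported in $\{\|x\|\le1/10\}$, with coordinate variance $\sigma^2$.
- $w$ is a density on $\mathbb R^{d-1}$ supported in $\{\|z-e/5\|\le1/20\}$. Let $W$ have density $w$.
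- $\omega$ takes values in $[0,1]$, is supported in $[1/4,3/4]$, and equals one on $[0.3,0.7]$.
- $\chi$ is a density supported in $[1/4,3/4]$.
- $\mu_0$ takes values in $[-1,1]$, equals $s$ on the support of $f_0$, and equals $\pm1$ on $[1/4,3/4]\times(\pm\operatorname{supp}w)$.

For the rest of Section 4 we redefine $h$ and $\tau$. Let $D=\lceil\log n\rceil$ and $\epsilon=c_0D^{-2}$, with $c_0$ a small constant. Put $h=1/(10N)$, and
$$\tau=h^\beta\ \text{ if }\beta<2,\qquad \tau=h^\beta D^{-5}\ \text{ if }\beta\ge2,$$
where $N$ is the smallest integer for which $2nh\tau\le1$. Thus $h=n^{-1/(\beta+1)}$ up to logarithmic factors.

With $s_+=0.35$, $s_-=0.55$ and weights $\alpha_j^\pm\in[0,1]$, define two trains of bumps,
$$p_\pm(s)=\sum_{j=0}^{N-1}\alpha_j^\pm\,\chi\Big(\frac{s-s_\pm}h-j\Big).$$
Given tilts $t_\pm\in\mathbb R^{d-1}$ of norm at most $1/20$, let
$$f^*(s,z)=f_0(s,z)+\tau\epsilon\,\omega(s)w(-z)+\tau\sum_\pm p_\pm(s+t_\pm^Tz)w(z).$$
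Its integral $M$ is at least one and equals $1+O(\tau)$. Let $X$ have density $f^*/M$, and let $Y=\mu_0(X)$. Since $\tau\le h^\beta$, the Hölder norm of $f^*$ is bounded. So A1 and A2 hold with a fixed $L_0$.

*The criterion.* The Lipschitz property of $\Psi^2/f$ gives
$$MQ(b)=\sigma^2b_1^2+O(\tau)\qquad\text{for all unit }b.\tag{4.7}$$
Near the first axis there is an exact formula. For a function $p$, write $p^v(u)=Ep(u-v^TW)$, and put
$$\varphi(y)=\frac{\epsilon y}{y+\epsilon},\qquad J_\pm(v)=\int\varphi(p_\pm^v(u))\,du.$$
Let $b=(1,t)$ with $\|t\|\le1/20$. The projection of $f_0$ is disjoint from those of the other terms. The trains project to $\tau p_\pm^{t-t_\pm}$, which have disjoint supports. On these supports, the second term of $f^*$ projects to the constant $\tau\epsilon$. The identity $(x-y)^2/(x+y)=x+y-4xy/(x+y)$ now gives
$$MQ(1,t)=\frac{\sigma^2}{1+\|t\|^2}+M-1-4\tau\sum_\pm J_\pm(t-t_\pm).\tag{4.8}$$

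We can differentiate $p^v$ in $v$ by differentiating either $p$ or the density of $v^TW$. The second option uses that this density is a smooth density rescaled by $\|v\|$. Since $|\varphi^{(j)}|\le C\epsilon^{1-j}$,
$$\|\nabla^jJ_\pm(v)\|\le C\epsilon^{1-j}\max(h,\|v\|)^{-j},\qquad j=1,2,3.\tag{4.9}$$
For $\|v\|\le h$, the smoothed bumps stay in their own cells, so
$$J_\pm(v)=h\epsilon\sum_j\Lambda(\alpha_j^\pm/\epsilon,\ v/h),\qquad \Lambda(y,v)=\int\frac{y\chi^v}{1+y\chi^v}\,du.\tag{4.10}$$

*The priors.* Let $\Gamma$ be a fixed bounded continuous function on $[0,\infty)$ with $\Gamma(0)=0<\Gamma(1)$. For small $c_0$, there are probability measures $\Pi_0,\Pi_1$ on $[0,1]$ whose first $D$ moments agree and for which
$$\int\Gamma(\alpha/\epsilon)\,d(\Pi_1-\Pi_0)(\alpha)\ge\Gamma(1)/2.\tag{4.11}$$
To see this, recall Markov's inequality: a polynomial $p$ of degree $D$ on an interval of length $l$ has $\|p'\|_\infty\le2D^2\|p\|_\infty/l$. Suppose such a polynomial were within $\Gamma(1)/4$ of $\Gamma(\cdot/\epsilon)$ on $[0,1]$. Its increment over $[0,\epsilon]$ would be at least $\Gamma(1)/2$ and at most $4c_0\|\Gamma\|_\infty$, which is impossible for small $c_0$.

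The Hahn–Banach theorem therefore gives a signed measure of total variation one that annihilates these polynomials and integrates $\Gamma(\cdot/\epsilon)$ to at least $\Gamma(1)/4$. Doubling its positive and negative parts gives $\Pi_1$ and $\Pi_0$.

*Indistinguishability.* We will compare two hypotheses with the same tilts, under which the random weights are independent with laws $\Pi_0$ or $\Pi_1$. Consider a Poisson process with intensity $2nf^*$. With probability tending to one it has at least $n$ points, and it then supplies a sample of size $n$ from $f^*/M$.

The counts in the individual bumps are sufficient for the weights. Given the weights, they are independent Poisson variables with means $2nh\tau\alpha_j^\pm\le1$. Expand the Poisson probabilities in powers of the mean. Since $D$ moments agree, the two mixtures for one count differ in total variation by at most $\sum_{j>D}2^j/j!=o(1/n)$. There are at most $2N\le n$ counts, so the total variation distance between the two laws of the sample tends to zero.

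It remains to find, under each hypothesis, an event of prior probability $1-o(1)$ with two properties. Assumption A3 must hold on it with a fixed $\kappa_0$. The two resulting sets of directions must be at least $2n^{-\nu_\beta}D^{-C}$ apart. An estimator violating part (b) would then distinguish the hypotheses.

### 4.3. The case $2\le\beta<3$

Set $p_-=0$ and $\Gamma(y)=\Lambda(y,e)-\Lambda(y,0)$. Strict concavity and Jensen's inequality give $\Gamma(1)>0$. By (4.11) and the mean value theorem, there is $v_0$ on the segment $[0,e]$ with
$$\int\partial_{v_1}\Lambda(\alpha/\epsilon,v_0)\,d(\Pi_1-\Pi_0)\ge c.$$
Take $t_+=-hv_0$. Under hypothesis $i\in\{0,1\}$, draw the weights of $p_+$ from $\Pi_i$.

By (4.10), $\partial_1J_+(hv_0)$ is a sum of $N$ independent bounded variables. Its means under the two hypotheses differ by at least $cN\epsilon$. Its standard deviation is $O(\sqrt N)=o(N\epsilon)$.

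By (4.9), the last term of (4.8) has gradient $O(\tau/h)$ and Hessian $O(\tau h^{-2}/\epsilon)=O(D^{-3})$. Thus $Q(1,\cdot)$ is strongly concave on $\{\|t\|\le1/20\}$, with a fixed constant. Together with (4.7), this proves A3. The maximizer satisfies $t^*=O(\tau/h)$, and the first order condition gives
$$\sigma^2t^*=-2\tau\nabla J_+(hv_0)+O(D^{-3}\tau/h).$$
Since $D^{-3}=o(\epsilon)$, the maximizers under the two hypotheses are separated, with prior probability tending to one, by $c\epsilon\tau/h\ge ch^{\beta-1}D^{-7}$. This is the required separation.

### 4.4. The case $\beta<2$

Here the two trains create two narrow peaks of $Q$, and the data cannot tell which is higher. Take
$$\Gamma(y)=\Lambda(y,0),\qquad \delta=\epsilon^{10}\sqrt\tau,\qquad t_\pm=\pm\delta e.$$
Note that $\delta/h\ge n^c$. Under the first hypothesis, draw the weights of $p_+$ from $\Pi_0$ and those of $p_-$ from $\Pi_1$. The second hypothesis exchanges the priors. The two analyses are identical, so we give the first.

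Let $\bar\alpha$ be the common prior mean. Since $0\le\Gamma(y)\le y$, (4.11) gives $\bar\alpha\ge c\epsilon$. By Hoeffding's inequality, with prior probability tending to one,
$$J_-(0)-J_+(0)\ge c\epsilon,\qquad \Big|\sum_{j\in\mathcal B}(\alpha_j^\pm-\bar\alpha)\Big|\le D\sqrt{|\mathcal B|}\tag{4.12}$$
for all blocks $\mathcal B$ of consecutive indices. In particular, $\|p_\pm\|_2^2\ge c\epsilon^2$. Assume (4.12), and let $(p,J)$ refer to either train.

*Shape of a peak.* On the range of $p$ we have $-\varphi''\ge c\epsilon^2$. The characteristic function of $W$ satisfies $1-|Ee^{i\xi^TW}|^2\ge c\min(1,\|\xi\|^2)$. Strong concavity and Plancherel's theorem give
$$J(v)-J(0)\ge c\epsilon^2(\|p\|_2^2-\|p^v\|_2^2)\ge c\epsilon^2\int|\mathcal Fp(\xi)|^2\min(1,\xi^2\|v\|^2)\,d\xi,$$
where $\mathcal F$ is the unitary Fourier transform. The last integral is nondecreasing in $\|v\|$ and is at least $\|v\|^2\|p'\|_2^2-\|v\|^4\|p''\|_2^2$. Also $\|p^{(j)}\|_2^2=c_jh^{-2j}\|p\|_2^2$ for fixed positive $c_j$. Hence
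$$J(v)-J(0)\ge c\epsilon^4\min(1,\|v\|^2/h^2).\tag{4.13}$$
It follows that $\nabla^2J(0)\succeq c\epsilon^4h^{-2}I$. By (4.9) with $j=3$, this bound persists, with a smaller $c$, for $\|v\|\le h':=\epsilon^7h$.

*Away from a peak.* Let $I$ be the interval of length $1/10$ carrying the train, and let $\|v\|\ge h$. By (4.12), the integral of $p-\bar\alpha1_I$ over any interval of length at most $\|v\|$ is $O(D\sqrt{h\|v\|})$. The density of $v^TW$ is supported on such an interval, and its derivative has $L^1$ norm $O(1/\|v\|)$. Integration by parts gives
$$p^v=\bar\alpha(1_I)^v+O\big(D\sqrt{h/\|v\|}\big).$$
Since $\varphi$ is 1-Lipschitz and $\|(1_I)^v-1_I\|_1\le C\|v\|$,
$$J(v)=\varphi(\bar\alpha)/10+O(n^{-c}),\qquad \delta\le\|v\|\le2D\sqrt\tau.\tag{4.14}$$

*Location of the maximum.* Put $\mathcal J(t)=\sum_\pm J_\pm(t-t_\pm)$. By (4.14),
$$\mathcal J(t_+)=J_+(0)+\varphi(\bar\alpha)/10+O(n^{-c}).$$
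Let $\|t\|\le D\sqrt\tau$ and $\|t-t_+\|\ge h'$. At least one of $t_\pm$ is at distance $\delta$ or more from $t$. If it is $t_-$, apply (4.14) to $J_-$ and (4.13) to $J_+$. If it is $t_+$, apply (4.14) to $J_+$, and use $J_-\ge J_-(0)$ with (4.12). In both cases $\mathcal J(t)-\mathcal J(t_+)\ge c\epsilon^{18}$, so
$$M\{Q(1,t_+)-Q(1,t)\}\ge c\tau\epsilon^{18}+c\|t\|^2-C\delta^2\ge c(\delta^2+\|t\|^2).$$
For the directions outside $\{\|t\|\le D\sqrt\tau\}$, (4.7) gives a gap of at least a constant times the squared distance from the first axis.

The maximizer therefore lies in the ball $\|t-t_+\|<h'$. On that ball,
$$\nabla^2\mathcal J\succeq(c\epsilon^4h^{-2}-C\epsilon^{-1}\delta^{-2})I\succeq0,$$
so $Q(1,\cdot)$ is strongly concave there, with a fixed constant. These three bounds prove A3.

Under the second hypothesis, the maximizer is within $h'$ of $t_-$. The separation is at least $\delta=\epsilon^{10}h^{\beta/2}$, which completes the proof. ∎

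## 5. Proof of Theorem 3.2

Return to the notation of Section 2, with $\beta=3$. Then $\tau=h^3$, $h^2\asymp n^{-1/2}\lambda^{11/2}$ and $\eta\le h$. Condition on $I_1\cup I_2$, and suppose that $\mathcal E$ occurs. Let $\mathbb P_3$ denote averaging over the $n'=n-2m$ observations in $I_3$. Sections 5.1–5.3 prove that
$$\widehat G-\nabla q(0)=(\mathbb P_3-P)B^T\psi_a+R_n,\qquad E(\|R_n\|^2\mid I_1,I_2)=o(1/n).\tag{5.1}$$

Assume this for now. By Lemma C.3 and (4.4), we may replace $\psi_a$ by $\psi_\vartheta$, whose mean is $\nabla Q(\vartheta)=0$. The remainder in (4.6) is $n^{-5/8+o(1)}$. By (2.3) and (4.5), $B\widehat H^{-1}B^T=H^++o(1)$. Since $m=o(n)$ and $P(\mathcal E^c)\le2/m$, we obtain (3.1) and the risk bound.

The uniform integrability in Lemma C.3 gives Lindeberg's condition along every sequence in $\mathcal P_3$, and hence the uniform normal approximation. By (4.2) and Lemma C.3,
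$$\|\widehat\psi-B^T\psi_\vartheta\|_{L^2(P)}\le C\sqrt\tau/h+o(1)=o(1).$$
The law of large numbers under uniform integrability then gives $\widehat\Sigma=\Sigma+o_P(1)$.

To prove (5.1), fix a coordinate $j$. Put $T=a^TX$, $Z=e_j^TX$ and $A=A_h(\cdot,a)$. Drop the subscript $a$, and let dots denote derivatives along $e_j$. A subscript $\eta$ on $f$, $\Psi$ or $F$ denotes convolution with $K_\eta$. Define
$$\mathcal G=\{s:f(s)>A(s)/2\},\qquad \varepsilon=\sqrt{\tau/A}\ \text{ on }\mathcal G,\qquad \varepsilon=1\ \text{ elsewhere}.$$
By (4.1) and $\widehat A_h\ge\tau$, we have $\widehat A_h\asymp A$. On $\mathcal G$ we have $f=\max(f,A/2)$, so $|V-f|\le C\sqrt{A\tau}$ there. With Lemmas C.1 and C.2, this gives
$$V\asymp A,\qquad |1-f/V|\le C\varepsilon,\qquad \tau/A\le\varepsilon^2\le1,\qquad \int A\varepsilon^2\,ds\le C\tau.\tag{5.2}$$

By (2.5) and Markov's inequality, $|r^{(l)}|\le\lambda^2\{2(k+1)^2/\lambda\}^l$ on $[0,\lambda]$. Taylor expansion at zero extends these bounds, up to a constant factor, to $[-k^{-2},\lambda]$. Since $\pi(y)=-\int_0^1r'(uy)\,du$,
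$$|r'|+|r''|+|\pi|+|\pi'|\le C\log^3n\qquad\text{on }[-k^{-2},\lambda].\tag{5.3}$$
The moment conditions on $K$ give
$$\|F_\eta-F\|\le C\eta^3\le C\tau(\log n)^{-6},\qquad \|\dot F_\eta-\dot F\|\le C\eta^2.\tag{5.4}$$
In particular, $f/V$ and $f_\eta/V$ are bounded and lie in the interval in (5.3).

### 5.1. The bias

We have $E\zeta_i=(f_\eta,\Psi_\eta,\eta\dot f_\eta,\eta\dot\Psi_\eta)/V$. Therefore
$$E\widehat G_j=\int(2\gamma\dot\Psi_\eta-\gamma^2\dot f_\eta)\,ds,\qquad \gamma=\frac{\Psi_\eta}V\,\pi\Big(\frac{f_\eta}V\Big).$$
Without smoothing, $\gamma$ would equal $g\{1-r(f/V)\}$. By (2.5) and (5.2)–(5.4),
$$|\gamma-g|\le r(f/V)+C\varepsilon^2(\log n)^{-3}\le C\varepsilon^2.\tag{5.5}$$
Comparison with (2.2) gives
$$|E\widehat G_j-\partial_jq(0)|\le C\eta^2+C\int\|\dot F\|\,|\gamma-g|\,ds.$$
Lemma C.1 gives $\|\dot F\|\le C\sqrt{fA}/h\le CA/h$. By (2.5) and $\min(1,x)\le\sqrt x$,
$$\sqrt f\;r(f/V)\le C\varepsilon^2\sqrt{\lambda A}/k.$$
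Using the first inequality of (5.5) and then (5.2), the bias is at most
$$C\eta^2+C\frac\tau h\Big(\frac{\sqrt\lambda}k+\frac1{\log^3n}\Big)=O\big(n^{-1/2}/\lambda\big)=o(n^{-1/2}).$$

### 5.2. The terms of order two and higher

Expand $\Phi(E\zeta+x)=\sum_{l=0}^{2k+3}\Phi_{l,s}(x,\dots,x)$, where the $\Phi_{l,s}$ are symmetric multilinear forms. The absolute values of the coefficients of $\Phi$ sum to at most $C^k$. Lemma C.1 gives $\|E\zeta\|\le C$ and $E\|\zeta\|^2\le C/(\eta A)$. In particular, each form has norm at most $C^k$.

The $l$th term in the Hoeffding decomposition of $\widehat G_j$ has kernel
$$\eta^{-1}\int V\,\Phi_{l,s}(\zeta_1-E\zeta,\dots,\zeta_l-E\zeta)\,ds.$$
Centering is an orthogonal projection, so removing it can only increase the second moment. The uncentered integrand vanishes outside an interval of length $2\eta$. By the Cauchy–Schwarz inequality, the variance of the $l$th term is at most
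$$\binom{n'}l^{-1}\frac{C^k}\eta\int A^2(\eta A)^{-l}\,ds\le\frac{C^k\,l^l}{n'^2\eta^3}\,(n'\eta\tau)^{2-l},\qquad l\ge2.$$
Now $n'\eta\tau\ge(\log n)^{-2}$ and $k\log\log n=o(\log n)$. The sum over $2\le l\le2k+3$ is therefore at most $n^{-5/4+o(1)}=o(1/n)$.

### 5.3. The linear term

The first order Hoeffding term is $(\mathbb P_3-P)\xi_n$, where
$$\xi_n=(K_\eta*v_1)(T)+Y(K_\eta*v_2)(T)+2YZ\{(K_\eta)'*\gamma\}(T)-Z\{(K_\eta)'*\gamma^2\}(T),$$
$$v_1=2(\dot\Psi_\eta-\gamma\dot f_\eta)\frac{\Psi_\eta\,\pi'(f_\eta/V)}{V^2},\qquad v_2=2(\dot\Psi_\eta-\gamma\dot f_\eta)\frac{\pi(f_\eta/V)}V.$$
We must show that $\xi_n$ is within $o(1)$ in $L^2(P)$ of
$$e_j^T\psi_a=2(Y-g(T))\{\dot g(T)+Zg'(T)\},\qquad \dot g=(\dot\Psi-g\dot f)/f.$$

On $\mathcal G$, the ratio $y=f_\eta/V$ is bounded away from zero and infinity, and $|1-y|\le C\varepsilon$. Since $r(1)=r'(1)=0$, (5.3) shows that $\pi(y)$ and $\pi'(y)$ differ from $1/y$ and $-1/y^2$ by $O(\varepsilon\log^3n)$. Also $\eta^2\le\tau/h\le A\varepsilon/h$. Combining these facts with (5.4), (5.5) and $\|\dot F\|\le CA/h$ gives
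$$|v_1+2g\dot g1_{\mathcal G}|+|v_2-2\dot g1_{\mathcal G}|\le Ch^{-1}\varepsilon\log^3n.\tag{5.6}$$
Off $\mathcal G$, where $\varepsilon=1$, the same bound follows directly from (5.3).

Let $\xi_n^0$ be obtained from $\xi_n$ by replacing $(v_1,v_2,\gamma)$ with $(-2g\dot g1_{\mathcal G},\,2\dot g1_{\mathcal G},\,g)$. For any function $v$, the Cauchy–Schwarz inequality and Lemma C.1 give
$$E(K_\eta*v)(T)^2+\eta^2E\{(K_\eta)'*v\}(T)^2\le C\int Av^2\,ds.\tag{5.7}$$
Hence (5.2), (5.5) and (5.6) imply
$$E(\xi_n-\xi_n^0)^2\le C\eta^{-2}\tau\log^6n=o(1).$$

Fix a small $\sigma>0$. On $\{f(T)>\sigma\}$, the window $[T-\eta,T+\eta]$ eventually lies in $\mathcal G\cap\{f>\sigma/2\}$. There $g$, $g'$ and $\dot g$ are bounded and Lipschitz, with constants depending on $\sigma$. So $\xi_n^0-e_j^T\psi_a\to0$ uniformly on this event.

On $\{f(T)\le\sigma\}$, the window eventually lies in $\{f\le2\sigma\}$. By (5.7) and $A<2f$ on $\mathcal G$, the first two terms of $\xi_n^0$ contribute at most $C\int_{f\le2\sigma}f\dot g^2$ to its second moment. This is $O(\sigma^{1/3})$ by Lemma C.3. In the last two terms we may subtract $g(T)$ from $g$ and $g(T)^2$ from $g^2$, because $\int K'=0$. Their contribution is then $O(\sigma^{1/3})$ by the same lemma, as is that of $\psi_a$.

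Letting $n\to\infty$ and then $\sigma\to0$ proves the required $L^2$ approximation. Together with Sections 5.1 and 5.2, this proves (5.1). ∎

### 5.4. Proof of Corollary 3.1

(a) For $\beta<3$ we have $\nu_\beta<1/2$, and Theorem 3.1(b) applies. For $\beta\ge3$, Theorem 3.2 gives the upper bound. For the lower bound, let $X$ have the density $f_0$ of Section 4.2, and let $Y\in\{-1,1\}$ have conditional mean $\vartheta^TX$. Then $Q(b)=\sigma^2(b^T\vartheta)^2$ for unit $b$. Two directions at distance $n^{-1/2}$ give samples with bounded Kullback–Leibler divergence, so the two-point method applies.

(b) Consider $dP_t=(1+tu)\,dP$. Here $u$ is bounded with mean zero, and $u_0=E(u|X)$ and $u_1=E\{(Y-\mu)u|X\}$ are polynomials. These scores are dense in the mean zero subspace of $L^2(P)$. Indeed, any bounded $u$ equals $u_0+u_1(Y-\mu)/\operatorname{Var}(Y|X)$ plus a bounded term conditionally orthogonal to $1$ and $Y$, and $u_0,u_1$ can be approximated by polynomials.

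Under $P_t$, the functions $f$ and $\mu f$ become $f(1+tu_0)$ and $\mu f(1+tu_0)+tfu_1$. So A2 holds with a fixed radius. The criteria converge uniformly as $t\to0$, and hence in $C^2$ by (2.3). So A3 holds with a fixed constant for small $t$.

Let $\sqrt n\,t_n\to1$. Under $P_{t_n}$, every weak limit of $\sqrt n\{\widehat\vartheta-\vartheta(P_{t_n})\}$ is centered, by Theorem 3.2. By (3.1) at $P$ and Le Cam's third lemma, $\sqrt n\{\widehat\vartheta-\vartheta(P)\}$ converges to $N(E(H^+\psi_\vartheta u),\Sigma)$. Thus $H^+\psi_\vartheta$ is a gradient of $\vartheta$, and $\widehat\vartheta$ is regular. The tangent space is full, so this gradient is the efficient influence function. Efficiency follows from (3.1) [cf. van der Vaart (1998), Section 25.3]. ∎

## APPENDIX A: ASSUMPTIONS

Let $l=\lceil\beta\rceil-1$. A function has $\beta$-Hölder norm at most $L$ if its derivatives of order at most $l$ are bounded by $L$, and those of order $l$ are $(\beta-l)$-Hölder with constant $L$. Thus $\beta=3$ means Lipschitz second derivatives.

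ASSUMPTION A1. $|Y|\le1$ and $\|X\|\le1$.

ASSUMPTION A2. The functions $f_b(s)$ and $\Psi_b(s)$ have $\beta$-Hölder norm at most $L$ on $\{(s,b):s\in\mathbb R,\ 1/2<\|b\|<2\}$.

ASSUMPTION A3. There is a unit vector $\vartheta$ with $Q(\vartheta)-Q(b)\ge\kappa\operatorname{dist}(b,\vartheta)^2$ for all $b\ne0$.

Under A1, Assumption A2 holds whenever the density $f$ of $X$ and the product $\mu f$ have $\beta$-Hölder norm at most $L/C$ on $\mathbb R^d$, with $C=C(d,\beta)$. This follows from
$$f_b(s)=|b_1|^{-1}\int f\big((s-b_{-1}^Tz)/b_1,\ z\big)\,dz,$$
from the same formula for $\Psi_b$ with $\mu f$, and from their versions for the other coordinates.

## APPENDIX B: PROOF OF PROPOSITION 2.1

Here $\tau=h^\beta$ is a variable in $(0,\tau_0]$, where $\tau_0=8^{-\beta}$. Put
$$Q_\tau(b)=\int\frac{\Psi_b^2}{f_b+\tau}\,ds,\qquad \phi_\tau(f,\Psi)=\frac{\Psi^2}{(f+\tau)^2},\qquad W_\tau(b)=\int\phi_\tau(F(s,b))\,ds.$$
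Then
$$Q=Q_{\tau_0}+\int_0^{\tau_0}W_\tau\,d\tau,$$
and $Q_{\tau_0}$ has bounded $\beta$-Hölder norm. On the cone $|\Psi|\le f$, the derivatives of $\phi_\tau$ of order $j$ are $O((f+\tau)^{-j})$. Lemma C.1 gives
$$\|\dot F\|\le Ch^{-1}(f+\tau)\rho_h^{1/2},\qquad \|\ddot F\|\le Ch^{-2}(f+\tau)\rho_h.\tag{B.1}$$
By Lemma C.2, $\|\nabla^jW_\tau\|\le C\tau^{-j/\beta}$ for $j\le2$. These bounds are integrable at zero. Hence $Q_\tau\to Q$ in $C^2$, and (2.2) follows by dominated convergence.

Now let $\|a-b\|\le\delta\le h$. The integrand of $\nabla^2W_\tau$ is
$$\phi_\tau''(F)[\dot F,\dot F]+\phi_\tau'(F)\ddot F.$$
Freezing the last factor $\ddot F$ at its value at $a$ changes this by $O(\delta^{\beta-2}/\tau)$. The frozen expression is differentiable along the segment from $a$ to $b$. At each point of the segment, its derivative per unit length is $O(h^{-3}\rho_h^{3/2})$. This follows from (B.1), since Lemma C.1(i) gives the same bound for the frozen factor. By Lemma C.2,
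$$\|\nabla^2W_\tau(a)-\nabla^2W_\tau(b)\|\le C\frac{\delta^{\beta-2}}\tau+C\frac\delta{h^3}\log\frac1h\le C\frac{\delta^{\beta-2}}\tau\log\frac1\delta.$$
Integrate this over $\delta^\beta\le\tau\le\tau_0$, and use the bound $C\tau^{-2/\beta}$ for $\tau<\delta^\beta$. This gives (2.3). ∎

## APPENDIX C: SOME LEMMAS

Throughout, A1 and A2 hold with $\beta\le3$, $3/4\le\|a\|\le3/2$ and $0<h\le1/8$. Write $f=f_a$, $A=A_h(\cdot,a)$ and $\rho=\rho_h(\cdot,a)$.

LEMMA C.1. *Let $|u-s|\le\delta$ and $\|b-a\|\le\delta$, where $\delta\le h$. Let $\nabla$ act on both arguments of $F$.*

(i) *$\|F(u,b)\|\le CA(s)$. If $\beta>2$, then $\|\nabla^jF(u,b)\|\le Ch^{-j}A(s)$ for $j=1,2$.*

(ii) *If $\beta>2$, then $\|\nabla F(s,a)\|\le Ch^{-1}\sqrt{f(s)A(s)}$.*

(iii) *$f(s)\{g_b(u)-g_a(s)\}^2\le Cv$, where $v=\delta^2h^{-2}A(s)$ if $\beta>2$ and $v=\delta^\beta$ if $\beta\le2$.*

*In particular, $E(\ell_b-\ell_a)^2\le C\|b-a\|^{\min(\beta,2)}$.*

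PROOF. (i) For $\|b-a\|\le h$, Assumption A1 gives
$$\int_{s-h}^{s+h}f_b\le P(|a^TX-s|\le2h).$$
So the average of $\|F\|$ over $\{|u-s|\le h,\ \|b-a\|\le h\}$ is at most $CA(s)$. On this set, the Taylor polynomial of $F$ at $(s,a)$ approximates the derivatives of order $j<\beta$ within $Ch^{\beta-j}$. Rescale the set and use the equivalence of norms on polynomials of degree at most two.

(ii) The functions $p=f_b\pm\Psi_b$ are nonnegative, and are at most $2f(s)$ at $(s,a)$. Moving a distance $t\le h$ against the gradient gives
$$0\le2f(s)-t\|\nabla p\|+Ct^2h^{-2}A(s).$$
Take $t=ch\sqrt{f(s)/A(s)}$. If $f(s)=0$, the gradient vanishes.

(iii) First, $\|F(u,b)-F(s,a)\|\le C(\sqrt{fv}+v)$. For $\beta>2$ this follows from (i) and (ii), and for $\beta\le1$ it is immediate. For $1<\beta\le2$, the argument in (ii) with $t=cf^{1/\beta}$ gives $\|\nabla F\|\le Cf^{1-1/\beta}$, and $\delta f^{1-1/\beta}\le\sqrt{fv}+v$.

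Put $\Delta=g_b(u)-g_a(s)$. Then
$$f(s)\Delta=g_b(u)\{f_a(s)-f_b(u)\}+\Psi_b(u)-\Psi_a(s),$$
so $f|\Delta|\le C(\sqrt{fv}+v)$. Since $|\Delta|\le2$, we get $f\Delta^2\le Cv$. The last assertion follows by taking $h=1/8$ and integrating; it is trivial when $\|b-a\|>1/8$. ∎

LEMMA C.2. *We have*
$$\int A\,1\{f\le A/2\}\,ds\le Ch^\beta,\qquad \int\rho\,ds\le C,\qquad \int\rho^{3/2}\,ds\le C\log(1/h).$$

PROOF. We show that, for a large constant $C_1$ and every $R\ge2$,
$$\int_{E_R}A\,ds\le Ch^\beta R^{-1/2},\qquad E_R=\{s:f\le A/R,\ A\ge C_1h^\beta\}.\tag{C.1}$$
If $\beta\le2$, then $A=f+O(h^\beta)$ and $E_R$ is empty. Let $\beta>2$. Then $A=f+\frac23h^2f''+O(h^\beta)$. With $w=h\sqrt{2/R}\le h$, it follows that on $E_R$,
$$A\le2h^2f'',\qquad f\le w^2f'',\qquad f''\ge C_1h^{\beta-2}/2.\tag{C.2}$$

For $s\in E_R$ put $l(s)=c_1h^{3-\beta}f''(s)$. Choose $c_1$ small, and then $C_1$ so large that $l(s)\ge h$. For $|u|\le l(s)$,
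$$|u|^{\beta-2}\le l(s)h^{\beta-3}=c_1f''(s).$$
Taylor's theorem therefore gives
$$\tfrac14f''(s)u^2\le f(s+u)-f(s)-f'(s)u\le\tfrac34f''(s)u^2.$$
Since $f(s\pm w)\ge0$, the upper bound and (C.2) imply $|f'(s)|\le2wf''(s)$. The lower bound then gives
$$f(s+u)\ge5w^2f''(s)\qquad\text{whenever }10w\le|u|\le l(s).\tag{C.3}$$

Choose $s_1$ maximizing $f''$ on the compact set $E_R$, and remove all points at distance less than $l(s_1)$ from it. Repeat on what remains. The procedure stops after finitely many steps.

A point $s$ removed at step $i$ has $f''(s)\le f''(s_i)$, so $f(s)\le w^2f''(s_i)$. By (C.3), it lies within $10w$ of $s_i$. The open intervals of radius $l(s_i)/2$ about the $s_i$ are disjoint and lie in a bounded interval, so $\sum_il(s_i)\le C$. Consequently,
$$\int_{E_R}A\,ds\le40wh^2\sum_if''(s_i)\le Cwh^{\beta-1}\sum_il(s_i)\le Ch^\beta R^{-1/2}.$$
This proves (C.1).

The case $R=2$ gives the first assertion. The second follows because $\rho\le2$ where $f>A/2$, and $\rho\le A/h^\beta$ everywhere. For $R\ge\max(2,C_1)$, the set $\{\rho\ge R\}$ is contained in $E_R$, and $A\ge Rh^\beta$ on it. Its measure is thus at most $CR^{-3/2}$. Since $\rho\le Ch^{-\beta}$, the third assertion follows. ∎

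LEMMA C.3. *Let $\beta=3$, $0<\sigma\le8^{-3}$ and $0<\delta\le\sigma^{1/3}$. Then*
$$\int_{f\le2\sigma}f(s)\Big[\|\dot g_a(s)\|^2+g_a'(s)^2+\sup_{|u-s|\le\delta,\ \|b-a\|\le\delta}\frac{\{g_b(u)-g_a(s)\}^2}{\delta^2}\Big]ds\le C\sigma^{1/3}.\tag{C.4}$$
*Moreover, the following hold uniformly over $\mathcal P_3$ and unit vectors $a,e$:*

1. *$\|\psi_a\|^2$ is uniformly integrable.*
2. *$\|\psi_b-\psi_a\|_{L^2(P)}\to0$ as $b\to a$.*
3. *$(\ell_a-\ell_{a+\delta e})/\delta\to e^T\psi_a$ in $L^2(P)$ as $\delta\to0$. In particular, $E\psi_a=\nabla Q(a)$.*

PROOF. Take $h=\sigma^{1/3}$. By Lemma C.1(iii), the integrand in (C.4) is at most $CA/h^2$. On $\{f\le2\sigma\}$, this is at most $C\sigma^{1/3}\rho$. Lemma C.2 gives (C.4).

On $\{f(a^TX)>\sigma\}$, the loss $\ell_b$ has two derivatives for $b$ near $a$, bounded by a constant depending on $\sigma$. So $\psi_a$ is bounded there, and both convergences are uniform there. On the complementary event, $f_b(b^TX)\le2\sigma$ for $b$ near $a$. By (C.4), applied at $a$ and at $b$, this event contributes $O(\sigma^{1/3})$ to the second moments of $\psi_a$, $\psi_b$ and the difference quotient. Let $\sigma\to0$. ∎
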